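# Event-Based Actuation Beats Every Time-Triggered Schedule Whenever the Stationary LQG Input Is Nonzero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback linear quadratic Gaussian (LQG) control in which the input is zero unless the actuator is triggered. We assume controllability, observability, positive definite noise covariances and a stationary Kalman filter. Nishida and Okano proved that their rollout algorithm strictly improves on periodic control under further conditions, including full column rank of the output matrix. We strengthen this theorem in three ways. First, with an arbitrarily small decision margin, rollout improves on every nonzero stabilizable periodic pattern by an explicit amount. Second, the unmodified algorithm improves strictly under much weaker conditions, which cover every single-input plant whose stationary LQG input is nonzero. A counterexample shows that some condition is needed. Third, event-based actuation strictly beats the infimum over all time-triggered schedules if and only if the stationary LQG input is nonzero. This holds at every positive actuation price and at every prescribed rate in $(0,1)$. We also find the exact order of the gap for small prices.

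## I. Introduction

Each use of an actuator can consume energy, bandwidth or service life. A controller can economize by following a schedule fixed in advance, or by choosing its actuation times from the measurements. The second option is harder to implement, so one wants to know when it is strictly better.

Sparse control treats this economy by penalizing or limiting the instants with nonzero input [2], [3]. Threshold rules that switch the input off near the origin are studied in [4]. Cogill [5] derived event-based rules from quadratic approximate value functions.

The comparison between event-based and periodic control goes back to Åström and Bernhardsson [6]. For sensor transmissions, there are policies that outperform periodic sampling [7], and evenly spaced state sampling is optimal among periodic schedules with the same integer mean interval [8]. These results do not apply when the controller receives every measurement and only actuation is restricted.

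For restricted actuation, the main tool has been rollout [9]. Antunes and Heemels [10] proved strict improvement over periodic control with full state information and a zero-order hold. Wildhagen *et al.* [11] did so for deterministic plants with a token bucket. The closest result is due to Nishida and Okano [1, Th. 3], who treat noisy outputs and zero input between actuations. They assume a positive definite state weight, the existence of an advantageous candidate sequence, and $\operatorname{rank}C=n_x$.

Their theorem leaves three questions open. The rank condition requires at least as many sensors as states and excludes the example in [1], where relaxing the conditions is listed as future work. The gain is an integral against an invariant measure that is not known explicitly. Finally, the benchmark is one evenly spaced schedule, so a better fixed schedule might account for the whole gain.

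*Contributions:* Under Assumption 1 below, which is also imposed in [1], we prove the following.

1. Rollout with any decision margin between zero and the actuation price beats its nonzero stabilizable periodic base pattern by an explicit amount (Theorem 1).
2. With zero margin, which is the algorithm of [1], strict improvement holds under any one of four conditions, of which $\operatorname{rank}C=n_x$ is one (Theorem 2). They cover the example of [1]. The rank condition cannot simply be deleted (Section VI).
3. Event-based actuation beats the infimum over all time-triggered policies exactly when the stationary LQG input is nonzero. This holds for every positive price and every rate in $(0,1)$ (Theorem 3). For small prices, rollout attains the optimal order of improvement (Corollary 1).

The proofs in [1], [10] use ergodicity. We instead compare the closed loop with a linear Gaussian loop driven by the same noise. If the policy rarely leaves its schedule, the two loops stay close. The Gaussian input is often small, and this forces the policy to leave its schedule often.

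*Organization:* Section II states the problem and Section III the algorithm. Section IV analyzes its stability and performance. Section V treats the hard constraint and arbitrary schedules. Section VI gives examples, and Section VII concludes. Two lemmas are proved in the Appendix.

*Notation:* We write $|x|_M^2=x^\top Mx$ and $t_+=\max\{t,0\}$. The indicator of an event is $\mathbb I\{\cdot\}$. A pattern is a binary vector $\rho$, and $|\rho|$ is its number of ones. The all-ones pattern is $\mathbf 1$. A matrix is Schur if its spectral radius is less than one.

## II. Problem Formulation

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. The vectors $x_0\sim\mathcal N(\bar x_0,\Omega_{x_0})$, $w_k\sim\mathcal N(0,\Omega_w)$ and $v_k\sim\mathcal N(0,\Omega_v)$ are mutually independent. The information $\mathcal I_k$ consists of $y_0,\dots,y_k$ and the past decisions. From it, a policy chooses $\delta_k\in\{0,1\}$ and $u_k$, with $u_k=0$ if $\delta_k=0$. Set
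$$J_c=\limsup_{N\to\infty}\frac1N\mathbb E\sum_{k<N}\big(|x_k|_Q^2+|u_k|_R^2\big),\qquad J_r=\limsup_{N\to\infty}\frac1N\mathbb E\sum_{k<N}\delta_k.\tag{2}$$
For a price $\theta>0$, the regularized cost $J$ is defined like $J_c$, with $\theta\delta_k$ added to the summand.

**Assumption 1** (in force throughout). We have $Q\succeq0$ and $R,\Omega_w,\Omega_v\succ0$. The pair $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable. The filter is stationary, that is, $\Omega_{x_0}$ equals the steady-state prior error covariance $\tilde\Sigma$.

Let $G$ be the Kalman gain and $\Sigma\succ0$ the posterior error covariance. The estimate $\hat x_k=\mathbb E[x_k\mid\mathcal I_k]$ satisfies
$$\hat x_{k+1}=A\hat x_k+Bu_k+\omega_k,\qquad \mathbb E|x_k|_Q^2=\mathbb E|\hat x_k|_Q^2+\operatorname{tr}(Q\Sigma).\tag{3}$$
The innovations $\omega_k$ are i.i.d. $\mathcal N(0,W)$, and $\omega_k$ is independent of $\mathcal I_k$. Here
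$$W=A\Sigma A^\top+\Omega_w-\Sigma,\qquad \operatorname{range}W=\operatorname{range}G.\tag{4}$$
The matrix $W$ is nonsingular exactly when $\operatorname{rank}C=n_x$.

For $X\succeq0$ and $\delta\in\{0,1\}$, define
$$\Lambda(X)=R+B^\top XB,\qquad F(X)=-\Lambda(X)^{-1}B^\top XA,$$
$$\mathcal R_\delta(X)=Q+A^\top XA-\delta F(X)^\top\Lambda(X)F(X).$$
Both maps $\mathcal R_\delta$ are monotone, and $\mathcal R_1\preceq\mathcal R_0$. The iterates of $\mathcal R_1$ converge to its stabilizing fixed point $P$. Put $F_*=F(P)$, $\Theta=A+BF_*$ and
$$H_s=F_*\Theta^sG,\qquad U=\sum_{s\ge0}F_*\Theta^sW(F_*\Theta^s)^\top,\qquad \mu=\operatorname{tr}(RU).$$
The stationary LQG input is $u_*\sim\mathcal N(0,U)$, and the LQG cost is $c_*=\operatorname{tr}(Q\Sigma)+\operatorname{tr}(PW)>0$. Note that $\mu>0$ if and only if some $H_s$ is nonzero.

A policy is *time-triggered* if $\{\delta_k\}$ is chosen in advance, possibly at random but independently of $(x_0,w,v)$. Its inputs may use feedback and knowledge of the whole schedule. Let $J^{\rm tt}(\theta)$ be the infimum of $J$ over these policies, and let $J_c^{\rm tt}(r)$ be the infimum of $J_c$ over those with $J_r\le r$. Let $J^{\rm ev}(\theta)$ be the infimum of $J$ over all policies.

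## III. Rollout Approach With a Decision Margin

### A. Control Under a Fixed Pattern

Given $\rho\in\{0,1\}^N$ and $P_N\succeq0$, define
$$P_k=\mathcal R_{\rho_k}(P_{k+1}),\qquad \Lambda_k=\Lambda(P_{k+1}),\qquad F_k=\rho_kF(P_{k+1}).\tag{5}$$
The *reference loop* of $\rho$ is $z_{k+1}=Az_k+B\bar u_k+\omega_k$, with $\bar u_k=F_kz_k$ and $z_0=\hat x_0$.

**Lemma 1.** Let $u$ be a causal square-integrable input that vanishes when $\rho_k=0$. Put $d_k=u_k-F_k\hat x_k$. Then
$$\mathbb E\Big[\sum_{k<N}\big(|\hat x_k|_Q^2+|u_k|_R^2\big)+|\hat x_N|_{P_N}^2\Big]=\mathbb E|\hat x_0|_{P_0}^2+\sum_{k=1}^N\operatorname{tr}(P_kW)+\mathbb E\sum_{k<N}|d_k|_{\Lambda_k}^2.\tag{6}$$
Moreover, on every sample path,
$$\sum_{k<N}|u_k-\bar u_k|_R^2+|\hat x_N-z_N|_{P_N}^2\le\sum_{k<N}|d_k|_{\Lambda_k}^2.\tag{7}$$

*Proof.* If $u=0$ whenever $\rho_k=0$, completing the square gives
$$|x|_Q^2+|u|_R^2+|Ax+Bu|_{P_{k+1}}^2=|x|_{P_k}^2+|u-F_kx|_{\Lambda_k}^2.$$
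Apply this to $(\hat x_k,u_k)$, take expectations and sum to obtain (6). The pair $(\hat x_k-z_k,u_k-\bar u_k)$ obeys the noise-free dynamics from zero. Applying the identity to it and summing gives (7). ∎

**Lemma 2.** Consider a policy with $J_c<\infty$.

1. For a constant $M_0$ depending only on the problem data,
$$\mathbb E|\hat x_k|^2\le M_0\Big(1+\sum_{i=k}^{k+n_x-1}\mathbb E\big[|\hat x_i|_Q^2+|u_i|_R^2\big]\Big).\tag{8}$$
Hence $\mathbb E|\hat x_{N_j}|^2$ is bounded along some sequence $N_j\to\infty$.
2. We have $J_c\ge c_*$ and $J\ge c_*+\mathbb E\min\{\theta,|u_*|_R^2\}$. If the policy is time-triggered, then
$$J_c\ge c_*+(1-J_r)\mu,\qquad J\ge c_*+\min\{\theta,\mu\}.\tag{9}$$

Furthermore, if $\mu=0$, then $A$ is Schur and never actuating gives $J=J_c=c_*$.

*Proof.* 1) For $i<n_x$, the vector $Q^{1/2}A^i\hat x_k$ equals $Q^{1/2}\hat x_{k+i}$ minus a fixed linear combination of the intervening inputs and innovations. Observability gives (8). Summing (8) yields $\sum_{k<N}\mathbb E|\hat x_k|^2=O(N)$, which gives the sequence $N_j$.

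2) Apply Lemma 1 with $\rho=\mathbf 1$, $P_N=P$ and $N=N_j$. The average quadratic cost up to time $N$ is then at least
$$c_*+\frac1N\sum_{k<N}\mathbb E\big[(1-\delta_k)|\bar u_k|_R^2\big]-o(1).$$
The Gaussian vector $\bar u_k$ has mean tending to zero and covariance tending to $U$. This proves the first two bounds. For a time-triggered policy, $\delta_k$ and $\bar u_k$ are independent, which gives (9).

Finally, suppose that $\mu=0$. Then $A^sG=\Theta^sG$ for all $s$, so $Y=\sum_sA^sW(A^s)^\top$ is finite. By (4), $\Sigma+Y=A(\Sigma+Y)A^\top+\Omega_w$, so $A$ is Schur. The zero input costs $\operatorname{tr}(Q\Sigma)+\operatorname{tr}(QY)$. This equals $c_*$ because $P=\sum_s(\Theta^s)^\top(Q+F_*^\top RF_*)\Theta^s$. ∎

### B. Periodic Base Policy and Rollout Algorithm

Fix a base pattern $\sigma\in\{0,1\}^h$, extended periodically, for which the periodic pair $(A,\sigma_kB)$ is stabilizable. We call $\sigma$ *uniform with period $p$* if $p\mid h$ and $\sigma_k=1$ exactly when $p\mid k$. This is the case treated in [1], whose Assumption 1 ensures stabilizability.

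For a stabilizable and detectable periodic system, the Riccati recursion has a unique positive semidefinite periodic solution, and this solution is stabilizing [12]. Let $\tilde P$ be its value at time zero. Then $|x|_{\tilde P}^2$ is the least noise-free infinite-horizon cost from $x$ with inputs supported on $\sigma$. In particular, $\tilde P\succeq P\succ0$.

For $\rho\in\{0,1\}^h$, let $P_s^\rho$ and $F_s^\rho$ be given by (5) with $P_h^\rho=\tilde P$. Thus $P_0^\sigma=\tilde P$. Define
$$f_\rho(x)=|x|_{P_0^\rho}^2+\sum_{s=1}^h\operatorname{tr}(P_s^\rho W),\qquad q_\rho=f_\rho+\theta|\rho|,\qquad g=q_\sigma-\min_\rho q_\rho.\tag{10}$$
By Lemmas 1 and 2, the optimal regularized cost under $\sigma$ is $J^{\rm per}=\operatorname{tr}(Q\Sigma)+q_\sigma(0)/h$. Write $\chi_\ell=\hat x_{\ell h}$.

*Algorithm 1* (margin $\eta\in[0,\theta)$):

1. At time $\ell h$, select $\rho=\sigma$ if $g(\chi_\ell)\le\eta$. Otherwise select a minimizer of $q_\rho(\chi_\ell)$, breaking ties in a fixed order.
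2. For $s=0,\dots,h-1$, apply $\delta_{\ell h+s}=\rho_s$ and $u_{\ell h+s}=F_s^\rho\hat x_{\ell h+s}$.

Denote its regularized cost by $J^{\rm ro}$.

**Remark 1.** For $\eta=0$ and uniform $\sigma$, this is [1, Algorithm 1]. The criterion used there differs from $q_\rho$ by $h\operatorname{tr}(Q\Sigma)+\operatorname{tr}(\tilde P\Sigma)$, which does not depend on $\rho$.

## IV. Stability and Performance Analysis

Let $\gamma_\ell=g(\chi_\ell)\mathbb I\{g(\chi_\ell)>\eta\}$ be the gain in window $\ell$. The algorithm departs from $\sigma$ exactly when $\gamma_\ell>0$. Put
$$\bar\gamma_L=\frac1L\sum_{\ell<L}\mathbb E\gamma_\ell,\qquad \nu_L=\frac1L\sum_{\ell<L}\mathbb P(\gamma_\ell>0).$$

### A. Mean-Square Stability

The next proof is the telescoping argument of [1], with (8) in place of $Q\succ0$.

**Proposition 1.** Algorithm 1 satisfies $\sup_k\mathbb E|x_k|^2<\infty$ and
$$J^{\rm per}-J^{\rm ro}=\frac1h\liminf_{L\to\infty}\bar\gamma_L.\tag{11}$$

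*Proof.* Let $a_\ell=\mathbb E|\chi_\ell|_{\tilde P}^2$, and let $c_\ell$ be the expected regularized cost of window $\ell$. Applying (6) conditionally on $\mathcal I_{\ell h}$ gives
$$c_\ell+a_{\ell+1}=a_\ell+hJ^{\rm per}-\mathbb E\gamma_\ell.\tag{12}$$
By (8), $c_\ell+\dots+c_{\ell+n_x-1}\ge\epsilon a_\ell-1$ for some fixed $\epsilon\in(0,1)$. Hence $a_{\ell+n_x}\le(1-\epsilon)a_\ell+n_xhJ^{\rm per}+1$, so $a_\ell$ is bounded. Only finitely many gains occur within a window, so stability follows. Averaging (12) gives (11). ∎

### B. Explicit Performance Guarantee

Over window $\ell$, the reference loop of $\sigma$ maps $x$ to $\Phi x+\zeta_\ell$. Here $\Phi$ is Schur, the $\zeta_\ell$ are i.i.d. centered Gaussian vectors, and $\zeta_\ell$ is independent of $\mathcal I_{\ell h}$. Define $\varepsilon_\ell$, $D$ and $K$ by
$$\chi_{\ell+1}=\Phi\chi_\ell+\zeta_\ell+\varepsilon_\ell,\qquad D=\tilde P-P_0^{\mathbf 1}\succeq0,\qquad K=\Lambda(P_1^\sigma)^{1/2}F_0^\sigma.$$
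The key fact is that a departure with small gain perturbs the loop by a bounded amount, however large the state is.

**Lemma 3.** We have
$$\mathbb E\big[|\varepsilon_\ell|_{\tilde P}^2\mid\mathcal I_{\ell h}\big]\le2\gamma_\ell+4\theta h\,\mathbb I\{\gamma_\ell>0\},\tag{13}$$
$$|x|_D^2\le g(x)+\theta h.\tag{14}$$
If $\sigma_0=1$, then also
$$g(x)\ge\theta-|Kx|^2.\tag{15}$$

*Proof.* Start the reference loops of all patterns at $x$ with the same innovations, and let $z^\rho$ be their states after $h$ steps. Each of their inputs is allowed under the pattern $\mathbf 1$. Thus (6) and (7), applied to $\mathbf 1$, give
$$\mathbb E|z^\rho-z^{\mathbf 1}|_{\tilde P}^2\le f_\rho(x)-f_{\mathbf 1}(x).$$
If $\rho$ minimizes $q_\rho(x)$, the right side is at most $\theta h$. If $\rho=\sigma$, it is at most $g(x)+\theta h$. On a departure, $\varepsilon_\ell=z^\rho-z^\sigma$ for a minimizer $\rho$, and otherwise $\varepsilon_\ell=0$. This proves (13).

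Since $P_s^\sigma\succeq P_s^{\mathbf 1}$, we have $|x|_D^2\le f_\sigma(x)-f_{\mathbf 1}(x)$, which proves (14). If $\rho$ is $\sigma$ with its first entry changed from one to zero, then $q_\rho(x)=q_\sigma(x)+|Kx|^2-\theta$. This proves (15). ∎

In particular, $g(0)\ge\theta$ when $\sigma_0=1$, so the candidate condition [1, Assumption 4(ii)] always holds.

Let $\Xi$ solve $\Xi=\Phi\Xi\Phi^\top+\operatorname{cov}\zeta_0$, let $Z\sim\mathcal N(0,\Xi)$, and put
$$\Gamma=\sum_{j\ge0}\|K\Phi^j\tilde P^{-1/2}\|,\qquad \pi_\eta=\mathbb P\Big(|KZ|^2<\frac{\theta-\eta}{4}\Big)>0.$$
Both numbers are computed from the periodic loop alone.

**Theorem 1.** Let $\sigma_0=1$ and $0<\eta<\theta$. Then
$$J^{\rm per}-J^{\rm ro}\ \ge\ \frac{\eta\,\pi_\eta}{h\big(1+24h\Gamma^2\theta/(\theta-\eta)\big)}\ >\ 0.\tag{16}$$

Every nonzero pattern satisfies $\sigma_0=1$ after a cyclic shift, which does not change $J^{\rm per}$.

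*Proof.* We first allow any $\eta\in[0,\theta)$. Let $Z_{\ell+1}=\Phi Z_\ell+\zeta_\ell$ with $Z_0=\chi_0$, and put $e_\ell=\chi_\ell-Z_\ell$. Then $e_\ell=\sum_{i<\ell}\Phi^{\ell-1-i}\varepsilon_i$. Young's convolution inequality and (13) give
$$\frac1L\sum_{\ell<L}\mathbb E|Ke_\ell|^2\le\Gamma^2(2\bar\gamma_L+4\theta h\nu_L).$$

Set $a=(\theta-\eta)/4$. If $|KZ_\ell|^2<a$ and $|Ke_\ell|^2\le a$, then $|K\chi_\ell|^2<\theta-\eta$, and so $\gamma_\ell>0$ by (15). Therefore
$$\mathbb I\{|KZ_\ell|^2<a\}\le\mathbb I\{\gamma_\ell>0\}+|Ke_\ell|^2/a.$$
Since $Z_\ell$ converges to $Z$ in distribution, averaging yields
$$\pi_\eta-o(1)\le\Big(1+\frac{4\theta h\Gamma^2}{a}\Big)\nu_L+\frac{2\Gamma^2}{a}\bar\gamma_L.\tag{17}$$
For $\eta>0$, we have $\nu_L\le\bar\gamma_L/\eta$ and $4\theta h+2\eta\le6\theta h$. Now (11) and (17) imply (16). ∎

### C. Strict Performance Guarantee Without a Margin

With $\eta=0$, departures can be frequent while their gains tend to zero. Each condition below rules this out.

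**Theorem 2.** Let $\eta=0$. Then $J^{\rm ro}<J^{\rm per}$ if at least one of the following holds.

- (a) $H_s\ne0$ for some $s\ge0$ with $\sigma_s=0$.
- (b) $\sigma$ is uniform, $\mu>0$, and the first nonzero $H_s$ has rank $n_u$.
- (c) $\sigma_0=1$ and $\operatorname{rank}C=n_x$.
- (d) $\sigma=\mathbf 1$ and $H_0,\dots,H_{h-1}$ are all nonzero.

For uniform patterns of any period, (b) covers every single-input plant with $\mu>0$. Conditions (a) and (d) together cover every plant with $H_0,\dots,H_h$ all nonzero. Condition (c) contains the strict inequality of [1, Th. 3].

*Proof.* By (11), it suffices to show that $\liminf\bar\gamma_L>0$.

(a) Lemma 7 in the Appendix provides $j$ with $D\Phi^jG\ne0$. We have
$$\Phi^j\chi_\ell=\mathbb E\Big[\chi_{\ell+j}-\sum_{i<j}\Phi^{j-1-i}\varepsilon_{\ell+i}\,\Big|\,\mathcal I_{\ell h}\Big].$$
By Jensen's inequality, (13) and (14), there is a constant $M_1>0$ such that
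$$|\Phi^j\chi_\ell|_D^2\le M_1\Big(1+\sum_{i=0}^j\mathbb E[\gamma_{\ell+i}\mid\mathcal I_{\ell h}]\Big).$$
Thus $\sum_{i=0}^j\mathbb E\gamma_{\ell+i}\ge\mathbb E\psi(\chi_\ell)$, where $\psi(x)=(|\Phi^jx|_D^2/M_1-1)_+$ is even and convex.

For $\ell\ge1$, write $\chi_\ell=Y+\omega$, where $\omega=\omega_{\ell h-1}$ is symmetric and independent of $Y$. Since $2\psi(\omega)\le\psi(Y+\omega)+\psi(Y-\omega)$, we obtain $\mathbb E\psi(\chi_\ell)\ge\mathbb E\psi(\omega)$. This number is independent of $\ell$, and it is positive because $D\Phi^jG\ne0$.

(b), (c) In case (b) we may assume that (a) fails. We claim that, for large $\ell$, $K\chi_\ell$ is the sum of a Gaussian vector with a fixed nondegenerate centered law on $\operatorname{range}K$ and an independent vector $Y'$. In case (b) this is Lemma 8 in the Appendix. In case (c), $W\succ0$ and the Gaussian vector is $K\omega_{\ell h-1}$.

By Proposition 1, $\mathbb E|Y'|^2\le\mathbb E|K\chi_\ell|^2$ is bounded. So $Y'$ lies in a fixed ball with probability at least $1/2$. The Gaussian density is bounded below on bounded sets. Hence $\mathbb P(|K\chi_\ell|^2\le\theta/2)$ is bounded away from zero. On this event $\gamma_\ell\ge\theta/2$ by (15).

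(d) Here $\tilde P=P$. Let $\rho\ne\mathbf 1$. Choose $s<h$ with $\rho_s=0$, and then $\xi\in\operatorname{range}G$ with $F_*\Theta^s\xi\ne0$. The unique optimal noise-free input from $\xi$ is not allowed under $\rho$, so $\xi^\top(P_0^\rho-P)\xi>0$.

Therefore $t\mapsto(q_\sigma-q_\rho)(x+t\xi)$ is a quadratic polynomial whose leading coefficient is nonzero and independent of $x$. It takes values in $(0,\epsilon]$ on a set of length $O(\sqrt\epsilon)$, uniformly in $x$. For $\ell\ge1$, the last innovation lets us write $\chi_\ell=Y+t\xi$, with $t$ a scalar Gaussian of fixed positive variance independent of $Y$.

A union bound over $\rho$ now gives $\mathbb P(0<\gamma_\ell\le\epsilon)\le M_2\sqrt\epsilon$. Hence
$$\nu_L\le\bar\gamma_L/\epsilon+M_2\sqrt\epsilon+1/L.$$
Substituting this into (17) with a small fixed $\epsilon$ proves the claim. ∎

## V. Hard Constraint and Arbitrary Time-Triggered Schedules

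The constant in (16) depends on the pattern. To beat the infimum over all schedules, we need a gain that is uniform in the schedule. We cut a nearly optimal schedule to a finite length, skip its small inputs, and repeat it. Periodic approximation of schedules is known in sensor scheduling [13]. We prove the version needed here.

### A. Reduction to Finite Blocks

By controllability, there is an input sequence, linear in $x$, that steers the noise-free plant from $x$ to zero in $n_x$ steps. Let $|x|_T^2$ be its quadratic cost.

A *block* of length $N\ge n_x$ is an $N$-step policy for (3), started at zero, whose inputs are square integrable and have mean zero. Its rate is $N^{-1}\mathbb E\sum_{k<N}\delta_k$, and its cost is
$$\operatorname{tr}(Q\Sigma)+\frac1N\mathbb E\Big[\sum_{k<N}\big(|\hat x_k|_Q^2+|u_k|_R^2\big)+|\hat x_N|_T^2\Big].$$

**Lemma 4.** Suppose that a finite mixture of blocks of length $N$ has mean rate $\bar r$ and mean cost $\bar c$. For every $r\in[\bar r+n_x/N,1]$, there is a deterministic mean-square stabilizing policy with $J_r=r$ and $J_c=\bar c$.

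*Proof.* Divide time into segments of length $N$. Assign blocks to them in a deterministic order whose limiting frequencies are the mixture weights.

In each segment, split the estimate by linearity into the part present at the start and the part driven by the new innovations. Steer the first part to zero, triggering at the first $n_x$ steps. Apply the block to the second part, and add the two inputs.

The parts are independent and the second has mean zero, so their costs add. The state left at the end of the segment is the terminal state of the block, and its later cost is the terminal term $|\hat x_N|_T^2$. Hence the policy is mean-square stabilizing and $J_c=\bar c$.

The average rate converges to a number at most $\bar r+n_x/N$. To raise it to $r$, set $\delta_k=1$ throughout a suitable fraction of the segments of each type, leaving the inputs unchanged. ∎

For $\rho\in\{0,1\}^N$, use (5) with $P_N=T$, and put
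$$V(\rho)=\operatorname{tr}(Q\Sigma)+\frac1N\sum_{k=1}^N\operatorname{tr}(P_kW).$$
This is the cost of the reference loop viewed as a block. We have $V(\rho)\ge V(\mathbf 1)$, and $V(\mathbf 1)\to c_*$ as $N\to\infty$. Substituting (4), using $Q+A^\top P_{k+1}A\succeq P_k$ and telescoping gives
$$\frac1N\sum_{k=1}^N\operatorname{tr}(P_k\Omega_w)\le V(\rho)+\frac{\operatorname{tr}(T\Sigma)}N.\tag{18}$$
Thus a bounded cost controls $P_k$ on average in every direction, even when $W$ is singular.

Call $(r,c)$ *attainable* if there are lengths $N_j\to\infty$ and random patterns $\rho^j\in\{0,1\}^{N_j}$ such that $\mathbb E|\rho^j|/N_j\to r$ and $\limsup_j\mathbb EV(\rho^j)\le c$. Necessarily $c\ge c_*>0$.

**Lemma 5.** For $r\in(0,1)$, the value $J_c^{\rm tt}(r)$ is finite and $(r,J_c^{\rm tt}(r))$ is attainable. For $\theta>0$, some attainable pair satisfies $c+\theta r=J^{\rm tt}(\theta)$.

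*Proof.* Lemma 4, applied to a long block that never actuates, gives a time-triggered policy of finite cost and rate $r$.

Take any time-triggered policy of finite cost. Let $N_j$ be as in Lemma 2, and let $\rho^j$ consist of its first $N_j$ triggers. Apply (6) conditionally on the schedule. This shows that $\mathbb EV(\rho^j)$ is at most the average quadratic cost up to time $N_j$, plus $o(1)$. Passing to a subsequence gives an attainable pair $(r',c')$ with
$$r'\le J_r,\qquad c'\le J_c,\qquad c'+\theta r'\le J.$$
The attainable set is closed, by a diagonal argument. Increasing $c$ preserves attainability. So does increasing $r$ within $[0,1]$, since we may replace $\rho^j$ by $\mathbf 1$ with a suitable probability. Applying these facts to minimizing sequences of policies proves both claims. ∎

### B. Skipping Small Inputs

*Algorithm 2* (pattern $\rho$, threshold $\tau>0$): At time $k<N$, trigger and apply $u_k=F_k\hat x_k$ if $\rho_k=1$ and $|F_k\hat x_k|_{\Lambda_k}^2>\tau$. Otherwise set $\delta_k=0$ and $u_k=0$.

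Started at zero, this is a block, since its inputs are odd functions of the innovations. A *skip* is a time with $\rho_k=1$ and $\delta_k=0$. Let $S$ be the number of skips. By (6), the block has rate $(|\rho|-\mathbb ES)/N$ and cost at most $V(\rho)+\tau\mathbb ES/N$.

Let $\Psi$ be the chi-square distribution function with $n_u$ degrees of freedom, and let $b=\|\Omega_w^{-1/2}BR^{-1/2}\|^2$. Define
$$\kappa=1+\frac{4bc}{r},\qquad \varphi(r,c,\tau)=\frac{r}{2(1+4\kappa)}\,\Psi\Big(\frac{r\tau}{16\kappa c}\Big)>0.\tag{19}$$

**Lemma 6.** Let $(r,c)$ be attainable with $r>0$, and run Algorithm 2 on the patterns $\rho^j$. Then $\liminf_j\mathbb ES/N_j\ge\varphi(r,c,\tau)$.

*Proof.* Fix a realization $\rho$. Call $k$ *good* if
$$\rho_k=1,\qquad \operatorname{tr}(P_{k+1}\Omega_w)\le4c/r,\qquad \mathbb E\big[|\bar u_k|_R^2\mid\rho\big]\le4c/r.$$
The time average of $\mathbb E[|\bar u_k|_R^2\mid\rho]$ is at most $V(\rho)$. By this fact, (18) and Markov's inequality, each of the last two conditions fails on an expected fraction of times at most $r/4+o(1)$. The expected fraction of good times is therefore at least $r/2-o(1)$.

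At a good time, $\Lambda_k\preceq\kappa R$. Also, given $\rho$, the vector $R^{1/2}\bar u_k$ is centered Gaussian with covariance at most $(4c/r)I$. Call a good time *quiet* if $|\bar u_k|_{\Lambda_k}^2\le\tau/4$. Each good time is then quiet with conditional probability at least $\Psi(r\tau/(16\kappa c))$.

At a quiet time that is not a skip, $|u_k|_{\Lambda_k}>\sqrt\tau$. Hence $|u_k-\bar u_k|_R^2\ge\tau/(4\kappa)$. By (7), $\sum_k|u_k-\bar u_k|_R^2\le\tau S$, so there are at most $4\kappa S$ such times. On every path, the number of quiet times is thus at most $(1+4\kappa)S$. Taking expectations completes the proof. ∎

**Theorem 3.** If $\mu>0$, the following statements hold.

1. Let $r\in(0,1)$ and $c=J_c^{\rm tt}(r)$. Then $c-c_*\ge(1-r)\mu>0$, and there is a deterministic mean-square stabilizing policy with $J_r=r$ and
$$J_c-c_*\le\Big[1-\frac13\varphi\Big(r,c,\frac{c-c_*}{4}\Big)\Big](c-c_*).\tag{20}$$
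2. For every $\theta>0$, we have $J^{\rm ev}(\theta)<J^{\rm tt}(\theta)$. If the pair $(r,c)$ that Lemma 5 gives for $\theta$ has $r>0$, the gap is at least $\frac\theta2\varphi(r,c,\theta/2)$. This is always the case when $A$ is not Schur.

If $\mu=0$, no policy improves on $J_c^{\rm tt}(r)$ or $J^{\rm tt}(\theta)$.

*Proof.* The case $\mu=0$ and the bound on $c-c_*$ follow from Lemma 2.

1) Apply Lemmas 5 and 6 with $\tau=(c-c_*)/4$. Along a subsequence, $\mathbb ES/N_j\to s\ge\varphi(r,c,\tau)$. Mix these blocks with the reference block of $\mathbf 1$, giving the latter weight $\lambda=3s/4$. The limiting rate is
$$(1-\lambda)(r-s)+\lambda\le r-s/4.$$
The limiting cost is at most
$$(1-\lambda)(c+\tau s)+\lambda c_*\le c-\tfrac s2(c-c_*).$$
For large $j$, Lemma 4 gives (20).

2) Suppose first that $r>0$. Take $\tau=\theta/2$ in Lemma 6. Each skip saves $\theta$ and costs at most $\theta/2$. Letting $j\to\infty$ in Lemma 4 gives
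$$J^{\rm ev}(\theta)\le c+\theta r-\tfrac\theta2\varphi(r,c,\theta/2).$$

Suppose now that $r=0$, so that $c=J^{\rm tt}(\theta)$. Put $O_t=\sum_{i<t}(A^i)^\top QA^i$. For fixed $t$, the expected fraction of times $k$ with $\rho^j_k=\dots=\rho^j_{k+t-1}=0$ tends to one. At these times $P_k\succeq O_t$. By (18) and the definition of $V$,
$$\operatorname{tr}(O_t\Omega_w)\le c,\qquad \operatorname{tr}(Q\Sigma)+\operatorname{tr}(O_tW)\le c\qquad\text{for all }t.$$
The first bound and observability imply that $A$ is Schur. Hence $\sigma=0$ with $h=1$ is a valid base pattern, and the second bound gives $J^{\rm per}\le c$. Since $\mu>0$, Theorem 2(a) yields $J^{\rm ev}(\theta)\le J^{\rm ro}<c$. ∎

**Corollary 1.** Let $d=\operatorname{rank}U\ge1$, and fix $h$. Run Algorithm 1 with $\sigma=\mathbf 1$ and $\eta=\theta/2$. There are constants $m_1,m_2>0$ such that, for all sufficiently small $\theta$,
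$$m_1\theta^{1+d/2}\le J^{\rm tt}(\theta)-J^{\rm ro}\le J^{\rm tt}(\theta)-J^{\rm ev}(\theta)\le m_2\theta^{1+d/2}.$$

*Proof.* For $\theta\le\mu$, (9) shows that $J^{\rm tt}(\theta)=c_*+\theta=J^{\rm per}$. Theorem 1 and Lemma 2 give
$$\frac{\theta\,\mathbb P\big(|u_*|_{\Lambda(P)}^2<\theta/8\big)}{2h(1+48h\Gamma^2)}\le J^{\rm tt}-J^{\rm ro}\le J^{\rm tt}-J^{\rm ev}\le\theta\,\mathbb P\big(|u_*|_R^2<\theta\big).$$
The constant $\Gamma$ does not depend on $\theta$. Both probabilities have order $\theta^{d/2}$, because $u_*$ is a nondegenerate centered Gaussian vector on a $d$-dimensional space. ∎

**Remark 2.** The policy in (20) meets the long-run rate constraint posed in [1, Sec. V]. It is not Algorithm 2 of [1], and it does not fix the number of actuations in each window. It is built from a nearly optimal time-triggered schedule, and we make no claim about the cost of computing one.

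## VI. Illustrative Examples

### A. The Two-Mass Spring System

The example in [1, Sec. VI] has four states, two outputs and one input, so [1, Th. 3] does not apply. The eigenvalues of $A$ are $1,1,e^{\pm i\pi/5}$, and the periods $p\in\{1,2,3,6\}$ satisfy [1, Assumption 1]. Since $A$ is not Schur, Lemma 2 gives $\mu>0$.

By Theorem 2(b), the unmodified algorithm of [1] strictly improves on each of these periodic policies for every $\theta>0$. By Theorem 3, event-based actuation also beats every other time-triggered schedule for this plant.

### B. The Rank Condition Cannot Simply Be Deleted

We construct a plant that satisfies every assumption of [1, Th. 3] except $\operatorname{rank}C=n_x$, and for which $J^{\rm ro}=J^{\rm per}$ when $\eta=0$.

Let $\mathbf e_1,\dots,\mathbf e_5$ be the standard basis of $\mathbb R^5$. Define $A\mathbf e_1=0$ and $A\mathbf e_i=\mathbf e_{i-1}$ for $i\ge2$. Take $B=\mathbf e_5$, $C=\mathbf e_1^\top$, $\Omega_w=I$ and $\Omega_v=1$. Then $\tilde\Sigma=\operatorname{diag}(5,4,3,2,1)$ and $G=\frac56\mathbf e_1$.

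The polynomial
$$\alpha(z)=\big(z^2+\tfrac12z+\tfrac12\big)^2=z^4+z^3+\tfrac54z^2+\tfrac12z+\tfrac14$$
has all its roots in the open unit disk. Choose $0<6\epsilon<\min_{|z|=1}|\alpha(z)|^2$. By the Fejér–Riesz theorem, there is a real polynomial of degree four with squared modulus $|\alpha|^2-6\epsilon$ on the unit circle. Let $\beta\in\mathbb R^5$ list its coefficients in increasing degree. Put $Q=\beta\beta^\top+\epsilon I\succ0$ and $R=\epsilon$.

Here $\mathcal G(z)=(zI-A)^{-1}B=(z^{-5},\dots,z^{-1})^\top$. On the unit circle, the LQ return-difference identity gives
$$\Lambda(P)\,|\det(zI-\Theta)|^2=R+\mathcal G(z)^*Q\,\mathcal G(z)=|\alpha(z)|^2.$$
Uniqueness of the stable monic spectral factor implies $\Lambda(P)=1$ and $\det(zI-\Theta)=z\alpha(z)$. Therefore $F_*=-(0,\frac14,\frac12,\frac54,1)$.

Take $p=h=1$ and $\theta=1$. Then $g(x)=(1-|F_*x|^2)_+$, and the algorithm actuates exactly when $|F_*\hat x_k|\ge1$. The last four entries of $\hat x_k$ are $u_{k-4},\dots,u_{k-1}$, where inputs with negative indices are read from $\bar x_0$. Choose $\bar x_0=(0,18,0,-6,0)^\top$. Induction on $i\ge0$ gives
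$$u_{2i}=F_*\hat x_{2i}=(-1)^i(2+4^{-i}),\qquad |F_*\hat x_{2i+1}|=1-4^{-i},\qquad u_{2i+1}=0.$$
The algorithm skips every second actuation, but $\gamma_k\to0$. Hence $J^{\rm ro}=J^{\rm per}$ by (11).

In this example $\mu=0$, so that hypothesis cannot be dropped from the single-input case of Theorem 2. Any margin $\eta\in(0,1)$ restores strict improvement, by Theorem 1.

## VII. Conclusion

Under Assumption 1, event-based actuation has a strict advantage over all time-triggered schedules exactly when the stationary LQG input is nonzero. Rollout with a decision margin gives an explicit gain over any nonzero stabilizable periodic pattern, and its gain has the optimal order for small prices. Without a margin, strict improvement holds well beyond full-rank measurements, but not for every plant.

The constants in (16) and (19) have not been optimized. A necessary and sufficient condition for the zero-margin algorithm remains open.

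## Appendix: Two Lemmas for Theorem 2

Both proofs use the fact that $X\preceq X'$ and $|\xi|_X=|\xi|_{X'}$ together imply $X\xi=X'\xi$. The first proof passes from one window of useless extra actuations to arbitrarily many. The same idea appears in [11].

**Lemma 7.** If $D\Phi^j\xi=0$ for all $j\ge0$, then $F_*\Theta^s\xi=0$ whenever $\sigma_s=0$.

*Proof.* Put $\xi_j=\Phi^j\xi$, and let $X_i$ be the result of applying $\mathcal R_1$ to $\tilde P$ a total of $ih$ times. Then $X_i\preceq\tilde P$ and $X_i\to P$. We show by induction on $i$ that $X_i\xi_j=\tilde P\xi_j$ for all $j$. The case $i=0$ is trivial.

Since $D\xi_j=0$, the optimal noise-free input under $\sigma$ from $\xi_j$ also minimizes the fully actuated $h$-step cost with terminal weight $\tilde P$. This input ends at $\xi_{j+1}$. By the induction hypothesis, replacing the terminal weight by $X_i$ changes neither the value nor the gradient of the cost at this input. By convexity, the input remains a minimizer. Thus $|\xi_j|_{X_{i+1}}=|\xi_j|_{\tilde P}$, which completes the induction.

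Letting $i\to\infty$ gives $|\xi|_P=|\xi|_{\tilde P}$. The optimal input under $\sigma$ is therefore optimal for the unrestricted LQ problem from $\xi$. By uniqueness, it equals $F_*\Theta^s\xi$, and it vanishes when $\sigma_s=0$. ∎

**Lemma 8.** Let $\sigma$ be uniform with period $p$. Suppose that $\mu>0$ and that $H_s=0$ whenever $p\nmid s$. Let $H_j$ be the first nonzero term. Then $KA^jG=\Lambda(P_1^\sigma)^{1/2}H_j$. Moreover, if $t=\ell h-j\ge1$, then
$$\chi_\ell=A^j\omega_{t-1}+Y,$$
where $Y$ is independent of $\omega_{t-1}$.

*Proof.* Note that $p\mid j$. Let $\xi\in\operatorname{range}G$ and $\xi_s=\Theta^s\xi$, so that $\xi_s=A^s\xi$ for $s\le j$. If $p\mid s$, the optimal unrestricted input from $\xi_s$ is supported on $\sigma$. Hence
$$\tilde P\xi_s=P\xi_s,\qquad F_0^\sigma\xi_s=F_*\xi_s\qquad(p\mid s).$$
Taking $s=j$ proves the first claim.

Now let $0\le s<j$, and let $i$ be the position of time $t+s$ in its window. That window ends at a time $t+s'$ with $s'\le j$ and $p\mid s'$. From $\xi_s$, the zero input up to the end of the window, with terminal weight $\tilde P$, costs
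$$\sum_{k=s}^{s'-1}|\xi_k|_Q^2+|\xi_{s'}|_P^2=|\xi_s|_P^2.$$
Since $P_i^\rho\succeq P$, this input is optimal for every pattern $\rho$. Therefore
$$P_i^\rho\xi_s=P\xi_s,\qquad F_i^\rho\xi_s=0\qquad\text{for every }\rho.$$
In particular, when $i=0$, the difference $q_\rho(x+\xi_s)-q_\rho(x)$ does not depend on $\rho$.

By induction on $s$, adding $\xi$ to $\omega_{t-1}$ changes no selected pattern and no input before time $\ell h$, and it adds $A^s\xi$ to $\hat x_{t+s}$ for $s\le j$. Since $\omega_{t-1}\in\operatorname{range}G$, we may take $Y$ to be the value of $\chi_\ell$ obtained when $\omega_{t-1}$ is replaced by zero. ∎
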